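\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\amax}{\alpha_{\max}}

\begin{document}

\title[Perfect simulation near maximal repulsion]{Perfect Simulation of Periodic Determinantal Point Processes near Maximal Repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Determinantal point processes (DPP) can be sampled exactly by dominated coupling from the past. Decreusefond, Flint and Low stated an $O(H\log H)$ bound for the coalescence time, where $H$ is the mean size of the dominating process, and applied the algorithm to periodic versions of the planar Mat\'ern, Cauchy and Gaussian models. We show that the bound fails for all three and find the true growth. If the intensity $\rho$ and the shape $\nu$ are fixed and the scale increases to its largest admissible value, the mean coalescence times are respectively
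$$\Theta(H^{1+\nu}),\qquad e^{(2+o(1))\sqrt{\nu H/\rho}},\qquad e^{(1-e^{-1/\rho}+o(1))H}.$$
These rates follow from a two-sided estimate for stationary DPP on a torus of dimension at least two. It applies to radially non-increasing spectra with a polynomially bounded tail, when only the top eigenvalue approaches $1$. The main tool is a sampling theorem for trigonometric polynomials at independent uniform points, with oversampling factor $1+\eps$.
\end{abstract}

\maketitle

\section{Introduction}
Determinantal point processes were introduced by Macchi \cite{Macchi} to describe fermions, and are now standard models of repulsion in spatial statistics. Commonly used families are the Gaussian, Mat\'ern and Cauchy models of Lavancier, M{\o}ller and Rubak \cite{LMR}. Each has an intensity $\rho$ and a scale $\alpha\le\amax$, and the last two have a shape parameter $\nu$. The repulsion is strongest at $\amax$.

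Most simulations use the spectral algorithm of Hough et al.\ \cite{HKPV}; see \cite{LR}. An alternative is coupling from the past (CFTP) \cite{PW}, in the dominated form of Kendall and M{\o}ller \cite{KM}. For weak pairwise repulsion its running time is controlled by branching arguments \cite{Huber,HMRX}. Decreusefond, Flint and Low \cite{DFL} applied it to DPP. With $H$ the mean size of the dominating process, they gave a lower bound of order $\log H$ for the coalescence time and stated the upper bound $O(H\log H)$. Their experiments, with $\alpha$ about $\amax/2$, suggest that the upper bound could be lowered a great deal. Rapid mixing theorems have since been proved for single-site dynamics of DPP on finite sets, see \cite{CCCYZ}, but they do not control the bounding processes of CFTP.

This paper determines the coalescence time for the three models of \cite{DFL} as $\alpha\uparrow\amax$, with $\rho$ and $\nu$ fixed. The mean number of points then stays bounded, while $H\to\infty$. The rates are those displayed in the abstract, and each exceeds $H\log H$ for every $\rho$ and $\nu$. A failure of the bound is easy to see for kernels of finite rank (Remark~\ref{rem:rank}). Our point is that the true rate can be read off from the spectrum. Theorem~\ref{thm:main} places the mean coalescence time, up to constants, between $H/\Psi((1-\eps)H)$ and $H/\Psi((1+\eps)H)$, where $\Psi$ is a Poisson average of the tail sums of the eigenvalues. Thus smoother kernels are slower. The results concern the periodic Fourier kernels used in \cite{DFL}. We make no claim about exact restrictions of the planar kernels to a square, or about the limit $\rho\to\infty$ with $\alpha/\amax$ fixed.

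The lower bound requires a sharp estimate of the Papangelou intensity at $n$ independent uniform points. This is a problem of interpolation from random data. Known results give stable recovery of an $N$-dimensional space from order $N\log N$ random points \cite{BG,CDL,KU}, and optimal rates up to constants in Sobolev classes \cite{KS}. For smooth kernels, even a constant factor in the number of points changes the exponent in the running time. We prove that in dimension at least two, $(1+\eps)N$ points suffice for trigonometric polynomials with frequencies in a large ball, in the sense that the Lebesgue function has bounded moments (Theorem~\ref{thm:sampling}).

Section~\ref{sec:pre} fixes the notation and collects some inequalities. Section~\ref{sec:sim} recalls the algorithm and estimates its birth rates. Section~\ref{sec:time} proves the bounds on the running time, and Section~\ref{sec:app} applies them to the three models.

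\section{Preliminaries}\label{sec:pre}
Let $d\ge2$. We identify the torus $\T^d$ with $[-1/2,1/2)^d$, equipped with Lebesgue measure, and write $e_k(x)=e^{2\pi ik\cdot x}$. We consider the DPP with kernel $\mathbb K(x,y)=\sum_{k\in\Z^d}\lambda_ke_k(x-y)$, under the following standing assumption.

\medskip
\textbf{Hypothesis (H1):} $\lambda_k\in[0,1)$ is a non-increasing function of the Euclidean norm $|k|$, and $0<\sum_{k\ne0}\lambda_k<\infty$.
\medskip

The Janossy density of a configuration $\xi$ is proportional to $\det J(\xi)$, where $J(\xi)=(J(x,y))_{x,y\in\xi}$ and
\[
J(x,y)=\sum_k\beta_ke_k(x-y),\qquad \beta_k=\frac{\lambda_k}{1-\lambda_k}.
\]
Throughout, $Z_u$ is a Poisson variable with mean $u$. We write $\xi_n=\{x_1,\dots,x_n\}$, where $x_1,x_2,\dots$ are independent and uniform in $\T^d$. The positive constants $C$ and $\gamma$ may change from line to line.

\begin{definition}
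Enumerate $\Z^d$ as $k_0=0,k_1,k_2,\dots$ by non-decreasing norm, and let $\mu_j=\beta_{k_j}$. Set
\[
\tau(u)=\sum_{j\ge u}\mu_j,\qquad H=\tau(0)=J(x,x),\qquad B=\tau(1),
\]
\begin{equation}\label{eq:Psi}
\Psi(u)=\E\,\tau(\max(Z_u,1))=\sum_{j\ge1}\mu_j\Pr(Z_u\le j).
\end{equation}
\end{definition}

The kernel $J$ is the Gram kernel of the vectors $v_x=(\sqrt{\beta_k}\,e_k(x))_k\in\ell^2(\Z^d)$.

\begin{definition}
The Papangelou intensity and the total birth rate are
\[
c(\xi,x)=\operatorname{dist}\bigl(v_x,\operatorname{span}\{v_y:y\in\xi\}\bigr)^2,\qquad b(\xi)=\int_{\T^d}c(\xi,x)\,dx.
\]
\end{definition}

If $\det J(\xi)>0$, then $c(\xi,x)=\det J(\xi\cup x)/\det J(\xi)$. This is the case for almost every $\xi$ whose size is at most the rank of $J$, because a nonzero trigonometric polynomial vanishes only on a null set. For almost every larger $\xi$ we have $c(\xi,\cdot)=0$. So the definition agrees almost everywhere with that of \cite{DFL}. The last inequality of the next lemma is classical \cite{MW}.

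\begin{lemma}\label{lem:basic}
The function $c(\xi,x)$ is non-increasing in $\xi$, and $c(\emptyset,x)=H$. If $\xi\neq\emptyset$, then $b(\xi)\le2B$. For every $\xi$, we have $b(\xi)\ge\tau(|\xi|)$.
\end{lemma}
\begin{proof}
The first statement is immediate. For $y\in\xi$ we have $b(\xi)\le\int\|v_x-v_y\|^2dx=2B$. If $\Pi$ is the orthogonal projection onto the span, then $b(\xi)=\sum_k\beta_k(1-\Pi_{kk})$, with $0\le\Pi_{kk}\le1$ and $\sum_k\Pi_{kk}\le|\xi|$. This gives the last statement.
\end{proof}

We also need to know how often a trigonometric polynomial is small. Parts (a) and (b) below use Mahler's measure \cite{Mahler}, and (c) is a form of the Remez inequality.

\begin{lemma}\label{lem:poly}
There are absolute constants $C_0,C_1$ with the following property. Let $R\ge1$, and let $p\ne0$ be a trigonometric polynomial on $\T^m$ of degree at most $R$ in each variable.
\begin{enumerate}
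\item[(a)] If all nonzero coefficients of $p$ have modulus $1$, then $\int|p|^{-s/R}\le e^{C_0ms^2}$ for $0<s\le1/4$.
\item[(b)] If $\|p\|_\infty>e^t$, then $\{|p|\le1\}$ has measure at most $C_1^me^{-t/(4R)}$.
\item[(c)] If $p$ is real, $0<\delta\le1$ and $\|p\|_\infty>e^{\delta R}$, then $\{|p|\le1\}$ has measure at most $1-(\delta/(8\pi m))^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
In one variable, factorization gives $|p(x)|=\mathcal M\prod_l|1-\zeta_le^{2\pi ix}|$, with at most $2R$ factors and $|\zeta_l|\le1$. Here $\mathcal M$ is at least the modulus of the top coefficient, and $\mathcal M\ge4^{-R}\|p\|_\infty$. By Parseval's identity, for $|\zeta|\le1$ and $0<s\le1/4$,
\[
\int|1-\zeta e^{2\pi ix}|^{-2s}dx\le\sum_{j\ge0}\binom{-s}{j}^2\le1+16s^2\sum_{j\ge1}\binom{-1/4}{j}^2=:1+C_0s^2.
\]
The series converges, as its terms are $O(j^{-3/2})$. H\"older's inequality, with exponent $2R$ for each factor, now gives
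\begin{equation}\label{eq:mahler}
\int|p|^{-s/R}\le e^{C_0s^2}\mathcal M^{-s/R}.
\end{equation}

For (a), apply \eqref{eq:mahler} in the first variable and bound $\mathcal M$ below by the modulus of the top coefficient. That coefficient is a polynomial of the same kind in $m-1$ variables, so induction applies.

For (b), let $x^*$ maximize $|p|$ and take $s=1/4$. When integrating in the first variable, use $\mathcal M\ge4^{-R}|p(x_1^*,x_2,\dots,x_m)|$. Repeating this in each variable gives $\int|p|^{-1/(4R)}\le C_1^m\|p\|_\infty^{-1/(4R)}$. Markov's inequality concludes.

For (c), we use \cite[Theorem 5.1.2]{BE}: a real trigonometric polynomial on $\T$ of degree at most $R$, bounded by $1$ outside a set of measure $s\le1/4$, is bounded by $e^{8\pi Rs}$ everywhere. Consequently, if such a polynomial exceeds $ue^{\delta R/m}$ in modulus somewhere, it exceeds $u$ on a set of measure at least $\delta/(8\pi m)$. Apply this in each variable in turn, starting from $x^*$, and use Fubini's theorem.
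\end{proof}

\section{Simulation}\label{sec:sim}
\subsection{Dominated CFTP}
We recall the algorithm of \cite{DFL,KM}. In the dominating process $D$, points are born at rate $H$ at uniform locations, and live for independent $\mathrm{Exponential}(1)$ times. The process is stationary, so $D_t$ is a Poisson process of intensity $H$. Start from $L_0=\emptyset$ and $U_0=D_0$. A point $x$ born at time $t$ receives an independent uniform mark $V\in[0,1]$, and
\[
x\text{ enters }U\text{ if }HV\le c(L_{t-},x),\qquad x\text{ enters }L\text{ if }HV\le c(U_{t-},x).
\]
A point that dies leaves all the processes. Thus $L_t\subseteq U_t\subseteq D_t$, and $L$ gains points at rate $b(U_t)$. The coalescence time is
\[
T=\inf\{t\ge0:L_t=U_t\}.
\]

By monotonicity of $c$, a pair restarted from $(\emptyset,D_s)$ at a time $s>0$ encloses the original pair from then on. This is the funnelling property of \cite{KM}. Together with stationarity, it shows that the distance one must go into the past to obtain coalescence at time $0$ has the law of $T$.

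We shall use one standard fact about the semigroup $P_t$ of $D$. It multiplies the $n$-th Poisson chaos by $e^{-nt}$ (Mehler's formula, see \cite{LP}). Hence, in $L^2$ of the law of $D_0$,
\begin{equation}\label{eq:gap}
\|P_tf\|_2\le e^{-t}\|f\|_2\qquad\text{whenever }\E f(D_0)=0.
\end{equation}

\subsection{Birth rate at a random configuration}
Let $\mathcal P_R$ be the space of real trigonometric polynomials on $\T^d$ with frequencies $|k|\le R$. Its dimension $N(R)$ is asymptotic to the volume of the ball of radius $R$. For a configuration $\xi$, define the Lebesgue function and the Lebesgue constant by
\[
\Lambda_R(\xi,x)=\sup\{|p(x)|:p\in\mathcal P_R,\ |p|\le1\text{ on }\xi\},\qquad\Lambda_R^*(\xi)=\sup_x\Lambda_R(\xi,x).
\]

\begin{theorem}\label{thm:sampling}
Let $d\ge2$, $\eps\in(0,1]$ and $q\ge1$. There is $C=C(d,\eps,q)$ such that, for $R\ge C$ and $n\ge(1+\eps)N(R)$,
\[
\E\,\Lambda_R(\xi_n,0)^q\le C.
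\]
\end{theorem}

We first prove a subexponential bound on $\Lambda_R^*$ and then localize it. The next lemma combines Fekete points with the sample compression argument, as used for instance in \cite{CC}.

\begin{lemma}\label{lem:fekete}
Let $W\subseteq\mathcal P_R$ be a subspace of dimension $l\le m$. Suppose that $\{|p|\le1\}$ has measure at most $\vartheta$ for every $p\in W$ with $\|p\|_\infty>\Theta$. Then, with probability at least $1-\binom ml\vartheta^{m-l}$,
\[
\|p\|_\infty\le l\,\Theta\max_{j\le m}|p(x_j)|\qquad\text{for all }p\in W.
\]
\end{lemma}
\begin{proof}
Assume $l\ge1$ and fix a basis of $W$. Almost surely, each $l$-subset of $\xi_m$ has a nonzero evaluation determinant, and so has a Lagrange basis in $W$. Call a subset exceptional if its Lagrange functions are all bounded by $1$ on $\xi_m$, while one of them has supremum norm greater than $\Theta$. Conditioning on its points, we see that a given subset is exceptional with probability at most $\vartheta^{m-l}$.

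Choose a subset that maximizes the modulus of the determinant. By Cramer's rule, its Lagrange functions are bounded by $1$ on $\xi_m$. If it is not exceptional, the Lagrange expansion of $p$ gives the inequality.
\end{proof}

\begin{proposition}\label{prop:global}
Let $\eps,\delta\in(0,1]$ and $q\ge1$. There are $C,\gamma>0$, depending only on these parameters and on $d$, such that for $R\ge C$ and $n\ge(1+\eps)N(R)$,
\[
\Pr\bigl(\Lambda_R^*(\xi_n)>e^{\delta R}\bigr)\le e^{-\gamma R^d},\qquad\E\,\Lambda_R^*(\xi_n)^q\le e^{CR}.
\]
\end{proposition}
\begin{proof}
Write $N=N(R)$. By monotonicity we may take $n=N+m$ with $m=\lceil\eps N\rceil$. Put $\vartheta=1-(\delta/(8\pi d))^d$. Choose $\theta\in(0,\eps/2)$ so small that $\binom ml\vartheta^{m-l}\le e^{-\gamma N}$ for all $l\le\theta N$.

Let $\Delta=\det(e_k(x_j))_{|k|\le R,\,j\le N}$. With respect to the $L^2$ inner product on $\mathcal P_R$, the quadratic form $Q(p)=\sum_{j\le N}p(x_j)^2$ has determinant $|\Delta|^2$ and trace $N^2$. Let $W$ be the span of its eigenvectors with eigenvalue less than $e^{-2\delta R}$. If $\dim W>\theta N$ and $R$ is large, then
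\[
|\Delta|\le N^Ne^{-\delta\theta NR}\le e^{-\delta\theta NR/2}.
\]
Now $\Delta$ is a trigonometric polynomial in $dN$ variables, of degree at most $R$ in each, whose nonzero coefficients are $\pm1$. Lemma~\ref{lem:poly}(a) and Markov's inequality give, for a small fixed $s$,
\[
\Pr(\dim W>\theta N)\le\exp(C_0dNs^2-s\delta\theta N/2)\le e^{-\gamma N}.
\]

Suppose that $\dim W\le\theta N$, and condition on the first $N$ points. Apply Lemma~\ref{lem:fekete} to $W$ and the last $m$ points, with $\Theta=e^{\delta R}$. By Lemma~\ref{lem:poly}(c), its conclusion fails with probability at most $e^{-\gamma N}$. Assume that it holds, and let $p\in\mathcal P_R$ satisfy $|p|\le1$ on $\xi_n$. Write $p=p_1+p_2$ with $p_1\in W$ and $p_2\perp W$. Since $e^{-2\delta R}\|p_2\|_2^2\le Q(p)\le N$, we obtain in turn
\[
\|p_2\|_\infty\le\sqrt N\|p_2\|_2\le Ne^{\delta R},\qquad\|p_1\|_\infty\le Ne^{\delta R}(1+Ne^{\delta R}).
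\]
So $\Lambda_R^*(\xi_n)\le e^{3\delta R}$ for large $R$. Replacing $\delta$ by $\delta/3$ proves the first bound.

For the second, apply Lemma~\ref{lem:fekete} to all of $\mathcal P_R$ and all $n$ points, using Lemma~\ref{lem:poly}(b). For $t\ge CR$ this gives
\[
\Pr(\Lambda_R^*(\xi_n)>Ne^t)\le4^N\bigl(C_1^de^{-t/(4R)}\bigr)^m\le e^{-mt/(8R)}.
\]
Since $d\ge2$, we have $m/(8R)\ge q+1$ for large $R$. Integrating the tail finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
We use a familiar device of sampling theory: multiplication by a band-limited window, followed by periodization. Fix $\eta>0$ with $(1+\eta)^{d+2}<1+\eps$, and put $\kappa=\eta/\sqrt d$. For integers $M\ge2$, set
\[
\phi_M(y)=\prod_{i=1}^d\left(\frac{\sin(\pi\kappa y_i/M)}{\pi\kappa y_i/M}\right)^M\quad(y\in\mathbb R^d),\qquad\ell=\ell(M)=\frac{2M}\kappa.
\]
The Fourier transform of $\phi_M$ is supported in the ball of radius $\eta/2$, and $|\phi_M|\le1=\phi_M(0)$. If $y\in[-\ell/2,\ell/2]^d$, $j\in\Z^d$ and $j_i\ne0$, then the $i$-th factor of $\phi_M(y+\ell j)$ has modulus at most $(\pi|j_i|)^{-M}$. So there is a constant $M_0$ such that, for $M\ge M_0$ and such $y$,
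\begin{equation}\label{eq:window}
\sum_{j\ne0}|\phi_M(y+\ell j)|\le(1+4\pi^{-M})^d-1\le e^{-M}.
\end{equation}
We increase $M_0$ so that also $\phi_M\ge1/2$ on $[-1,1]^d$ and $e^{-M/2}+e^{-M}\le1/4$.

Let $\mathcal Y=R(\xi_n+\Z^d)\subset\mathbb R^d$ and $M_1=\lfloor\kappa R/2\rfloor$. For $z\in\Z^d$ and $M_0\le M\le M_1$, consider the cube $S=z+[-\ell/2,\ell/2)^d$ and the configuration
\[
\xi_{z,M}=\ell^{-1}\bigl((\mathcal Y\cap S)-z\bigr)\subset\T^d.
\]
Say that $M$ is good for $z$ if $\Lambda^*_{(1+\eta)\ell}(\xi_{z,M})\le e^{M/2}$. As $\ell\le R$, the size of $\xi_{z,M}$ is binomial, and given the size its points are independent and uniform. If $M_0$ is large, the mean size $n(\ell/R)^d$ is at least $(1+\eta)^2N((1+\eta)\ell)$. Apply Chernoff's bound, and then Proposition~\ref{prop:global} with $\eta$ in place of $\eps$ and $\delta=\kappa/(4+4\eta)$. For $M_0$ large enough, we get
\begin{equation}\label{eq:good}
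\Pr(M\text{ is not good for }z)\le e^{-\gamma M^d}.
\end{equation}
Let $Y_z=e^M$ for the least good $M$, and $Y_z=\Lambda_R^*(\xi_n)$ if there is none. By \eqref{eq:good}, the Cauchy--Schwarz inequality and the moment bound of Proposition~\ref{prop:global},
\begin{equation}\label{eq:Y}
\E Y_z^q\le e^{qM_0}+\sum_{M>M_0}e^{qM-\gamma(M-1)^d}+e^{CR-\gamma M_1^d/2}\le C.
\end{equation}
Here we have used $d\ge2$ again.

Now let $p\in\mathcal P_R$ satisfy $|p|\le1$ on $\xi_n$, and put $g(y)=p(y/R)\phi_2(y)$. Then $g(0)=p(0)$, and $|g|\le|\phi_2|$ on $\mathcal Y$. Also $|\phi_2|\le C\omega$, where $\omega(y)=\prod_i(1+|y_i|)^{-2}$. Thus $|g|$ attains its maximum in $z+[-1,1]^d$ for some $z\in\Z^d$. We claim that
\begin{equation}\label{eq:claim}
\|g\|_\infty\le C\omega(z)Y_z.
\end{equation}
This is clear if $z$ has no good scale. Otherwise let $M$ be the least good scale, and define
\[
G(y)=\sum_{j\in\Z^d}g(z+y+\ell j)\,\phi_M(y+\ell j).
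\]
The integrable function $g(z+\cdot)\phi_M$ has Fourier transform supported in the ball of radius $1+\eta$. Therefore $x\mapsto G(\ell x)$ belongs to $\mathcal P_{(1+\eta)\ell}$. By \eqref{eq:window}, $G$ differs from $g(z+\cdot)\phi_M$ by at most $e^{-M}\|g\|_\infty$ on $S-z$. Since $M$ is good,
\[
\tfrac12\|g\|_\infty\le\|G\|_\infty+e^{-M}\|g\|_\infty\le e^{M/2}\sup_S|\phi_2|+(e^{-M/2}+e^{-M})\|g\|_\infty.
\]
Hence $\|g\|_\infty\le4e^{M/2}\sup_S|\phi_2|\le Ce^{M/2}(1+\ell)^{2d}\omega(z)$, which implies \eqref{eq:claim}.

It follows that $\Lambda_R(\xi_n,0)\le C\sum_z\omega(z)Y_z$. Since $\sum_z\omega(z)<\infty$, Minkowski's inequality and \eqref{eq:Y} complete the proof.
\end{proof}

As a consequence, independent points nearly attain the lower bound $b(\xi)\ge\tau(|\xi|)$, with a constant that does not depend on the kernel.

\begin{theorem}\label{thm:birth}
Let $\eps\in(0,1)$ and $q\ge1$. There is $C=C(d,\eps,q)$ such that, for every kernel satisfying (H1) and every $n\ge C$,
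\[
\tau(n)\le\bigl(\E\,b(\xi_n)^q\bigr)^{1/q}\le C\,\tau((1-\eps)n).
\]
\end{theorem}
\begin{proof}
The first inequality is in Lemma~\ref{lem:basic}. Let the ball of radius $R$ have volume $(1-\eps/2)n$. For large $n$ we have $(1-\eps)n\le N(R)\le n/(1+\eps/4)$. Fix $x$. By duality, there are real weights $w_j$ with $\sum_j|w_j|=\Lambda_R(\xi_n,x)$ such that $p(x)=\sum_jw_jp(x_j)$ for all $p\in\mathcal P_R$. The coordinates of $v_x-\sum_jw_jv_{x_j}$ with $|k|\le R$ then vanish, so
\[
c(\xi_n,x)\le(1+\Lambda_R(\xi_n,x))^2\,\tau(N(R)).
\]
The law of $\Lambda_R(\xi_n,x)$ does not depend on $x$. Integrate in $x$, and apply Minkowski's inequality and Theorem~\ref{thm:sampling}.
\end{proof}

\section{Running time}\label{sec:time}
The bound $O(H\log H)$ is obtained in \cite{DFL} by treating $U\setminus L$ as an $M/M/\infty$ queue. The hitting time estimate used there holds when the arrival rate is fixed and the initial size tends to infinity. However, the arrival rate is $b(L)-b(U)$, which can be as large as the initial size while $L$ is empty.

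We study the regime in which $\beta_0$ is large and the rest of the spectrum is under control.

\medskip
\textbf{Hypothesis (H2):} for given constants $A\ge1$ and $a>0$, we have $B\ge1/A$, and $\tau(n)\le An^{-a}$ for all $n\ge1$.
\medskip

Informally, coalescence now needs two rare events. First $L$ must gain a point, which happens at a rate of about $\Psi(H)$. The birth rate of $U$ then drops from $H$ to at most $2B$. Next, that point must outlive the roughly $H$ points already in $U$, which has probability about $1/H$.

\begin{theorem}\label{thm:main}
Assume $d\ge2$, (H1) and (H2), and let $\eps\in(0,1)$. There is $C=C(d,A,a,\eps)$ such that, whenever $H\ge C$,
\begin{equation}\label{eq:main}
\frac{H}{C\,\Psi((1-\eps)H)}\le\E T\le\frac{CH}{\Psi((1+\eps)H)}.
\end{equation}
Moreover, for all $t\ge0$,
\begin{equation}\label{eq:tail}
\Pr(T\le t)\le\frac CH\bigl(1+t\,\Psi((1-\eps)H)\bigr).
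\end{equation}
\end{theorem}

Since (H2) gives $\Psi(u)\le Cu^{-a}$, we get $\E T\ge H^{1+a}/C$. So the bound $O(H\log H)$ fails along every family that satisfies these hypotheses with fixed $A,a$ and has $H\to\infty$.

Put $b^\circ=\min(b,2B)$. The first lemma converts Theorem~\ref{thm:birth} into a bound in terms of $\Psi$.

\begin{lemma}\label{lem:poisson}
Let $\eps\in(0,1)$. There are $\eta\in(0,1/3)$, $n_0\ge1$ and $C$, depending only on $d$ and $\eps$, such that the function
\[
\sigma(n)=\sum_{j\ge1}\mu_j\one\{n\le n_0+j/(1-\eta)\}
\]
satisfies $\|b^\circ(\xi_n)\|_2\le C\sigma(n)$ for all $n\ge0$. Moreover, for $H\ge C$ and $h=(1-\eta)H$,
\begin{equation}\label{eq:poisson}
\E\left[\left(1+\frac H{Z_h+1}\right)\sigma(Z_h)\right]\le9\,\Psi((1-\eps)H).
\end{equation}
\end{lemma}
\begin{proof}
Let $I(u,x)=u-x+x\log(x/u)$. For $0\le x\le1-\eps$,
\[
I(1,x)-I(1-\eps,x)\ge\eps+(1-\eps)\log(1-\eps)>0.
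\]
By uniform continuity, we can choose $\eta<\eps/3$ such that $I(1-\eta,x+2\eta)\ge I(1-\eps,x)+2\eta$ for all these $x$. Let $n_0$ be the threshold in Theorem~\ref{thm:birth} for $\eta$ and $q=2$. That theorem gives the first claim for $n\ge n_0$. For $n\le n_0$ the claim holds because $\sigma(n)=B$.

To prove \eqref{eq:poisson}, compare the coefficients of $\mu_j$ on the two sides, using \eqref{eq:Psi}. The coefficient on the left is at most $1+H/h\le3$. This suffices for $j>(1-\eps)H$, since then $\Pr(Z_{(1-\eps)H}\le j)\ge1/3$ for large $H$. For $j=xH\le(1-\eps)H$ and large $H$, we have $n_0+j/(1-\eta)\le(x+2\eta)H$. By Chernoff's bound and Stirling's formula, the coefficient is then at most
\[
(1+H)e^{-HI(1-\eta,x+2\eta)}\le(1+H)e^{1-2\eta H}\sqrt H\,\Pr(Z_{(1-\eps)H}=j).
\]
This suffices for large $H$.
\end{proof}

The first of the two rare events already gives a lower bound that does not require (H2).

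\begin{proposition}\label{prop:uniform}
Assume (H1) and let $\eps\in(0,1)$. There is $C=C(d,\eps)$ such that, for $H\ge C$ and $t\ge0$,
\[
\Pr(T\le t)\le(1+tH)e^{-H}+Ct\,\Psi((1-\eps)H).
\]
\end{proposition}
\begin{proof}
Until $L$ first gains a point, $U=D$. So $T\le t$ requires one of two events. The first is that $D$ visits $\emptyset$ during $[0,t]$, which has probability at most $(1+tH)e^{-H}$. The second is that a point $x$ is born at some time $s\le t$ with $D_{s-}\ne\emptyset$ and $HV\le c(D_{s-},x)$. This has probability at most $t\,\E b^\circ(D_0)\le Ct\,\E\sigma(Z_h)$, since $\sigma$ is non-increasing. Now use \eqref{eq:poisson}.
\end{proof}

For the second event, we must allow $L$ to stay nonempty by gaining further points. The next lemma shows that this changes only the constant. From now on, constants may depend on $A$ and $a$.

\begin{lemma}\label{lem:survive}
Assume (H2). There is a function $\chi$ on configurations, with $\|\chi(\xi_n)\|_2\le C/(n+1)$ for all $n\ge0$, that has the following property. Suppose that at a stopping time $|L|=1$, and that $\xi\subseteq U\setminus L$ is determined by the past. Then the conditional probability that $L$ stays nonempty until all the points of $\xi$ have died is at most $\chi(\xi)$.
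\end{lemma}
\begin{proof}
Let $n=|\xi|$ and $r=\lceil4A\rceil$. If $n\le r$, take $\chi(\xi)=1$. Otherwise, condition on the death times of the points of $\xi$, and label these points $y_1,\dots,y_n$ from the last to die to the first. Let $t_j$ be the time spent with exactly $j$ survivors. During that time, $L$ gains points at rate at most $b_j=b(\{y_1,\dots,y_j\})\le2A$.

Let $m(t)$ be the conditional expectation of $|L_t|$ times the indicator that $L$ has not yet emptied. That indicator is at most $|L_t|$, and each point of $L$ dies at rate $1$. So $m'\le(b_j-1)m$ while there are $j$ survivors. The conditional probability of survival is therefore at most $\exp(-\sum_{j=r+1}^n(1-b_j)t_j)$.

The $t_j$ are independent exponential variables with rates $j$. They are independent of the labelling, which is uniform. Averaging over the $t_j$, and using $b_j/(j+1)\le1/2$, gives
\[
\prod_{j=r+1}^n\frac j{j+1-b_j}\le\frac{r+1}{n+1}\exp\Bigl(2\sum_{j=1}^n\frac{b_j}j\Bigr).
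\]
Define $\chi(\xi)$ as the average of the right side over all labellings.

By Jensen's inequality and exchangeability, it remains to show that $\E e^{4\Sigma}\le C$, where $\Sigma=\sum_{j\ge1}b(\xi_j)/j$. Theorem~\ref{thm:birth} and (H2) give $\Pr(b(\xi_j)>j^{-a/2})\le C_qj^{-aq/2}$ for every $q\ge1$. Let $j^*$ be the last index at which this event occurs, with $j^*=1$ if there is none. Then $j^*$ has bounded moments of every order. Since $\Sigma\le2A\log j^*+C$, the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take $\eta$, $h$ and $\sigma$ from Lemma~\ref{lem:poisson}, and put $s_0=\log(1/\eta)$. By (H2), $\sigma(n)\le C(n+1)^{-a}$.

Time splits into idle periods, during which $L=\emptyset$, and excursions. For $s$ in an idle period, let $F_s$ consist of the points of $D_s$ born during that period and after time $s-s_0$. Every point born during an idle period enters $U$, so $F_s\subseteq U_s$. Let $\mathcal N$ be the number of excursions begun by time $t\wedge T$. Note that $\E\mathcal N\le Ht<\infty$.

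For a function $f\ge0$ on configurations, let $\bar f(u)$ be its mean under the Poisson process of intensity $u$. We claim that
\begin{equation}\label{eq:occupation}
\E\int_0^{t\wedge T}\one\{L_s=\emptyset\}f(F_s)\,ds\le t\bar f(h)+\frac{1+\E\mathcal N}{\eta H}\int_0^h\bar f(u)\,du.
\end{equation}
If the current idle period has lasted at least $s_0$, then $F_s$ is the set of all points of $D_s$ born after $s-s_0$. Unconditionally, that set is Poisson with intensity $h$, so dropping the indicators gives the first term. The remaining times lie within $s_0$ of the start of an idle period. These starts are stopping times, and at most $1+\mathcal N$ of them precede $t\wedge T$. Given the past at such a start, the points born after it and alive a time $s$ later are Poisson with intensity $u=H(1-e^{-s})$. Since $ds=du/(H-u)\le du/(\eta H)$ for $s\le s_0$, we get the second term.

Before time $T$ we have $U\ne\emptyset$. So, by Lemma~\ref{lem:basic}, excursions begin at rate $b(U_s)\le b^\circ(F_s)$. Apply \eqref{eq:occupation} with $f=b^\circ$. Since $\E b^\circ(\xi_n)\le C(n+1)^{-a}$, we have $(\eta H)^{-1}\int_0^h\overline{b^\circ}\le1/2$ for large $H$. Hence
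\begin{equation}\label{eq:count}
1+\E\mathcal N\le2+2t\,\overline{b^\circ}(h).
\end{equation}

If $T>0$, coalescence occurs at the death of the last point of $U\setminus L$. During an idle period this requires $|U_s|=1$, so it happens at rate at most $\one\{|F_s|\le1\}$. During an excursion begun at time $s$, it requires $L$ to stay nonempty until all the points of $F_{s-}$ have died. Put
\[
w(\xi)=b^\circ(\xi)\chi(\xi)+\one\{|\xi|\le1\}.
\]
By Lemma~\ref{lem:survive}, $\Pr(0<T\le t)$ is at most the left side of \eqref{eq:occupation} with $f=w$.

The Cauchy--Schwarz inequality and $\sigma(0)=\sigma(1)=B\ge1/A$ give $\E w(\xi_n)\le C\sigma(n)/(n+1)$. In particular,
\[
\int_0^\infty\bar w(u)\,du=\sum_{n\ge0}\E w(\xi_n)\le C.
\]
Combining this with \eqref{eq:occupation} and \eqref{eq:count}, we find
\[
\Pr(T\le t)\le e^{-H}+Ct\,\E\frac{\sigma(Z_h)}{Z_h+1}+\frac CH\bigl(1+t\,\E\sigma(Z_h)\bigr).
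\]
Now \eqref{eq:poisson} gives \eqref{eq:tail}. For $H\ge4C$ and $t=H/(4C\Psi((1-\eps)H))$, that bound gives $\Pr(T>t)\ge1/2$. The lower bound in \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Choose $n\in\{1,\dots,\lceil H\rceil\}$ to maximize $\tau(n)\Pr(Z_H\le n)$. Write $p=\Pr(Z_H\le n)$ and $\psi=p\,\tau(n)$. For $j\le H$,
\[
\Pr(Z_{(1+\eps)H}=j)=e^{-\eps H}(1+\eps)^j\Pr(Z_H=j)\le e^{-\gamma H}\Pr(Z_H=j).
\]
So, for large $H$,
\begin{equation}\label{eq:psi}
\Psi((1+\eps)H)\le\tau(\lceil H\rceil)+(H+1)e^{-\gamma H}\psi\le4\psi.
\end{equation}

Let $S_t=\int_0^t\one\{|D_s|\le n\}\,ds$. Call a birth into $L$ a trial if it occurs at a time $s\le T$ with $|D_{s-}|\le n$. By Lemma~\ref{lem:basic}, the expected number of trials is at least $\tau(n)\E S_T$. Put $t_n=\log(n+1)$, and say that the trial of a point $x$ at time $s$ succeeds if $U_{s+t_n}=\{x\}$.

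Given the past, success is implied by the following three independent events:
\begin{itemize}
\item $x$ is alive at time $s+t_n$, which has probability $1/(n+1)$;
\item all the points of $D_{s-}$ have died by then, which has probability at least $(1-1/(n+1))^n\ge e^{-1}$;
\item no point $y$ born after $s$ with $HV\le c(\{x\},y)$ is alive then, which has probability at least $e^{-2B}$.
\end{itemize}
On the other hand, at most one trial succeeds. Indeed, suppose that trials at times $s<s'\le T$ both succeed. The first success forces $T\le s+t_n$. So the second point is already born and still alive at time $s+t_n$, which contradicts the first success. Therefore
\[
\E S_T\le e^{1+2B}(n+1)/\tau(n).
\]

We have $\E S_t=pt$, and $\operatorname{Var}S_t\le2pt$ by \eqref{eq:gap}. The inequalities of Chebyshev and Markov give
\[
\Pr(T>t)\le\Pr(S_t\le pt/2)+\Pr(S_T>pt/2)\le\frac8{pt}+\frac{2\,\E S_T}{pt}\le\frac{CH}{\psi t}.
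\]
So $\Pr(T>t_*)\le1/4$ for some $t_*$ with $1\le t_*\le CH/\psi$.

Finally, let $\mathcal Gf(\xi)=\E[f(D_{t_*})\one\{T>t_*\}\mid D_0=\xi]$. This is a contraction of $L^2$, and $\|\mathcal G1\|_2\le1/2$. Splitting a function into its mean and its centred part, we get $\|\mathcal GP_1\|\le1/2+e^{-1}<1$ from \eqref{eq:gap}. Restart the bounding processes at the multiples of $t_*+1$. By funnelling and the Markov property,
\[
\Pr(T>j(t_*+1))\le\langle1,(\mathcal GP_1)^j1\rangle\le(1/2+e^{-1})^j.
\]
Hence $\E T\le8(t_*+1)$, and \eqref{eq:psi} concludes the proof.
\end{proof}

\section{Application to the stationary models}\label{sec:app}
Let $d=2$. The three models of \cite[Section 5]{DFL} have eigenvalues
\[
\lambda_k=(\alpha/\amax)^2f(\alpha|k|),
\]
with $f$ and $\amax$ as follows.
\begin{enumerate}
\item Gaussian model: $f(r)=e^{-\pi^2r^2}$ and $\amax^2=1/(\pi\rho)$.
\item Mat\'ern model: $f(r)=(1+4\pi^2r^2)^{-1-\nu}$ and $\amax^2=1/(4\pi\nu\rho)$.
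\item Cauchy model: $f(r)=2^{1-\nu}(2\pi r)^\nu\mathbf K_\nu(2\pi r)/\Gamma(\nu)$ and $\amax^2=\nu/(\pi\rho)$.
\end{enumerate}
Here $\mathbf K_\nu$ is the modified Bessel function of the second kind. In each case $f$ is strictly decreasing and $f(0)=1$, so (H1) holds for $\alpha<\amax$.

\begin{theorem}\label{thm:models}
Fix $\rho>0$ and $\nu>0$, and let $\alpha\uparrow\amax$. Then the mean number of points stays bounded, $H=\alpha^2/(\amax^2-\alpha^2)+O(1)$, and:
\begin{enumerate}
\item in the Gaussian model, $\log\E T\sim(1-e^{-1/\rho})H$;
\item in the Mat\'ern model, $\E T=\Theta(H^{1+\nu})$;
\item in the Cauchy model, $\log\E T\sim2\sqrt{\nu H/\rho}$.
\end{enumerate}
In cases (1) and (3), $\log T/\log\E T\to1$ in probability. In case (2), $T/H^{1+\nu}$ is bounded away from $0$ and $\infty$ in probability.
\end{theorem}
\begin{proof}
For $\alpha\ge\amax/2$ and $k\ne0$, we have $\lambda_k\le f(\amax/2)<1$. So $\beta_k/\lambda_k$ stays between two positive constants. Also $\pi|k_j|^2\sim j$. It follows that (H2) holds uniformly in $\alpha\in[\amax/2,\amax)$. This gives the statements about $H=\beta_0+B$ and about the mean number of points, which is at most $1+B$.

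In the Mat\'ern model, $\mu_j=\Theta(j^{-1-\nu})$ for $j\ge1$. So $\tau(n)=\Theta(n^{-\nu})$ and $\Psi(u)=\Theta(u^{-\nu})$ for $n,u\ge1$. Apply \eqref{eq:main} with $\eps=1/2$.

Put $g(n)=n/\rho$ in the Gaussian model and $g(n)=2\sqrt{\nu n/\rho}$ in the Cauchy model, and recall that $\log\mathbf K_\nu(z)\sim-z$ as $z\to\infty$. For each $\delta\in(0,1)$ there is $C_\delta$ such that, for $\alpha$ close enough to $\amax$ and all $n\ge1$,
\[
C_\delta^{-1}e^{-(1+\delta)g(n)}\le\tau(n)\le C_\delta e^{-(1-\delta)g(n)}.
\]
Let $u\to\infty$ and $\alpha\uparrow\amax$. In the Gaussian model, the identity $\E e^{-sZ_u}=\exp(-u(1-e^{-s}))$ gives $\log\Psi(u)\sim-(1-e^{-1/\rho})u$. In the Cauchy model, $\Pr(|Z_u-u|>\delta u)$ is exponentially small in $u$, so $\log\Psi(u)\sim-g(u)$. Apply \eqref{eq:main} and let $\eps\downarrow0$.

The statements in probability follow from \eqref{eq:tail} and Markov's inequality.
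\end{proof}

The Gaussian lower bound persists when the number of points grows, provided $\alpha$ approaches $\amax$ fast enough.

\begin{proposition}
In the Gaussian model, let $\rho\to\infty$ with $0<1-\alpha/\amax=o(1/(\rho\log\rho))$. Then $\Pr(T\le e^{(1-\delta)H/\rho})\to0$ for every $\delta\in(0,1)$. In particular, $T$ exceeds every fixed power of $H$ with probability tending to $1$.
\end{proposition}
\begin{proof}
Since $H\ge\beta_0$, we have $H/(\rho\log\rho)\to\infty$, and hence $\log H=o(H/\rho)$. Fix $\eps>0$ with $(1-\eps)^3>1-\delta$. For large $\rho$ and $j\ge(1-\eps)^2H$, we have $\mu_j\le2e^{-(1-\eps)j/\rho}$. By Chernoff's bound and $B\le H$,
\[
\Psi((1-\eps)H)\le\tau((1-\eps)^2H)+He^{-\gamma H}\le C\rho\,e^{-(1-\eps)^3H/\rho}+He^{-\gamma H}.
\]
Now apply Proposition~\ref{prop:uniform}.
\end{proof}

\begin{remark}\label{rem:rank}
The experiments of \cite{DFL} truncate the Fourier series. A fixed truncation makes coalescence slower still as $\alpha\uparrow\amax$. If $r$ frequencies are kept, including $0$, then $c(D_t,\cdot)=0$ almost surely as long as $|D_t|\ge r$. So coalescence cannot occur before $|D|$ falls below $r$. This gives $\Pr(T\le t)\le(1+rt)\Pr(Z_H\le r)$, and hence $\E T\ge e^{(1-o(1))H}$.
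\end{remark}

\begin{remark}
The slowdown in Theorem~\ref{thm:models} can be avoided by placing one point first. For $x\in\T^d$, let $J^x(y,z)=J(y,z)-J(y,x)J(x,z)/H$. This kernel has trace $b(\{x\})\le2B$, and $\det J(\xi\cup x)=H\det J^x(\xi)$. Draw $x$ uniformly, sample $\xi$ with density proportional to $\det J^x(\xi)$ by dominated CFTP, and accept $\xi\cup x$ with probability $1/(|\xi|+1)$. By stationarity, an accepted configuration follows the DPP conditioned to be nonempty. The empty configuration has the known probability $\prod_k(1-\lambda_k)$ and can be treated separately.

By Jensen's inequality, the acceptance probability is at least $1/(1+2B)$. Each run coalesces at the latest when its dominating process, of mean size at most $2B$, becomes empty. The mean total coalescence time therefore stays bounded as $\alpha\uparrow\amax$ with $\rho$ and $\nu$ fixed.
\end{remark}

\begin{thebibliography}{99}

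\bibitem{BG} R.~F. Bass and K.~Gr\"ochenig, \emph{Random sampling of multivariate trigonometric polynomials}, SIAM J. Math. Anal. \textbf{36} (2005), 773--795.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and polynomial inequalities}, Graduate Texts in Mathematics, vol. 161, Springer, 1995.

\bibitem{CC} G.~C. Calafiore and M.~C. Campi, \emph{The scenario approach to robust control design}, IEEE Trans. Automat. Control \textbf{51} (2006), 742--753.

\bibitem{CCCYZ} X.~Chen, Z.~Chen, Z.~Chen, Y.~Yin, and X.~Zhang, \emph{Rapid mixing on random regular graphs beyond uniqueness}, arXiv:2504.03406 (2025).

\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. \textbf{13} (2013), 819--834.

\bibitem{DFL} L.~Decreusefond, I.~Flint, and K.~C. Low, \emph{Perfect simulation of determinantal point processes}, arXiv:1311.1027 (2013).

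\bibitem{HKPV} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{Huber} M.~Huber, \emph{Spatial birth-death swap chains}, Bernoulli \textbf{18} (2012), 1031--1041.

\bibitem{HMRX} M.~L. Huber, E.~McCall, D.~Rozenfeld, and J.~Xu, \emph{Bounds on the artificial phase transition for perfect simulation of repulsive point processes}, arXiv:1010.3055 (2010).

\bibitem{KM} W.~S. Kendall and J.~M{\o}ller, \emph{Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes}, Adv. in Appl. Probab. \textbf{32} (2000), 844--865.

\bibitem{KS} D.~Krieg and M.~Sonnleitner, \emph{Random points are optimal for the approximation of Sobolev functions}, IMA J. Numer. Anal. \textbf{44} (2024), 1346--1371.

\bibitem{KU} D.~Krieg and M.~Ullrich, \emph{Function values are enough for $L_2$-approximation}, Found. Comput. Math. \textbf{21} (2021), 1141--1151.

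\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson process}, Cambridge University Press, 2017.

\bibitem{LMR} F.~Lavancier, J.~M{\o}ller, and E.~Rubak, \emph{Determinantal point process models and statistical inference}, J. R. Stat. Soc. Ser. B \textbf{77} (2015), 853--877.

\bibitem{LR} F.~Lavancier and E.~Rubak, \emph{On simulation of continuous determinantal point processes}, Stat. Comput. \textbf{33} (2023), article 120.

\bibitem{Macchi} O.~Macchi, \emph{The coincidence approach to stochastic point processes}, Adv. in Appl. Probab. \textbf{7} (1975), 83--122.

\bibitem{Mahler} K.~Mahler, \emph{On some inequalities for polynomials in several variables}, J. London Math. Soc. \textbf{37} (1962), 341--344.

\bibitem{MW} C.~A. Micchelli and G.~Wahba, \emph{Design problems for optimal surface interpolation}, Approximation Theory and Applications (Z.~Ziegler, ed.), Academic Press, 1981, pp.~329--348.

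\bibitem{PW} J.~G. Propp and D.~B. Wilson, \emph{Exact sampling with coupled Markov chains and applications to statistical mechanics}, Random Structures Algorithms \textbf{9} (1996), 223--252.

\end{thebibliography}
\end{document}
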